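# Holding the Line: An Elementary, Corrected Convergence Analysis of Meta Tug-of-War Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Meta Tug-of-War game, $N$ players spread over $K$ games, and a player who raises its action harms those who share its game. The main theorem of Chandak, Bistritz and Bambos states that, with probability 1, their Meta Tug-of-Peace algorithm switches games finitely often and converges to a profile meeting every player's target reward. We prove the first assertion under weaker assumptions, using a short barrier argument. The second assertion is false as stated. We give a noiseless three-player instance that meets every hypothesis and almost surely does not converge. We then give an elementary proof of the whole theorem under any one of three extra conditions. One of them holds automatically in power control. With no extra condition, the targets are almost surely met on average, and the probability of convergence tends to 1 as the stepsizes shrink.

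## I. INTRODUCTION

Transmitters on a shared channel, or robots on a shared task, gain at one another's expense. Often each needs only a minimum reward, called its Quality of Service (QoS), and sees only a noisy sample of its own reward. Chandak, Bistritz and Bambos [1] model such systems as Meta Tug-of-War (Meta-ToW) games and propose the Meta Tug-of-Peace (Meta-ToP) algorithm. Each player draws a target slightly above its QoS level and moves its action in proportion to its shortfall. When an action reaches its upper limit, everyone restarts from zero and some players change games.

Their main result [1, Theorem 3] makes two almost-sure assertions:

- **(F)** Only finitely many switches occur.
- **(C)** The actions converge to a profile at which each reward equals its target.

We cannot prove that theorem at its printed strength, because **(C) is false under its hypotheses** (Theorem 4). The last step of its proof deduces convergence from the fact that the iterates track a cooperative ordinary differential equation (ODE). The result invoked there covers only an open dense set of initial conditions, and nothing forces the iterates into that set.

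We prove (F) in full, and without the eigenvalue assumption of [1] (Theorem 1). A profile at which everyone exceeds their target is a barrier that the iterates cannot cross once the remaining noise is small. The only outside result used is martingale convergence.

We prove (C) under any one of three extra conditions (Theorem 2). The main idea is to run the iteration twice, with the same noise and two strictly ordered targets. Every limit point of the lower run then lies below every limit point of the upper run. Hence only countably many targets on a diagonal line can produce oscillation, and a random target avoids them. This adds only the theorems of Arzelà–Ascoli and Fubini. Finally, (C) holds with high probability under the original hypotheses when the stepsizes are small (Theorem 3).

### A. Related Work

The proof in [1] uses generic convergence and minimal equilibria of cooperative ODEs, Sard's theorem, a stability theorem for hyperbolic equilibria, the ODE method, a concentration bound for stochastic approximation, and a conditional Borel–Cantelli lemma. Of these, Theorems 1 and 2 keep only the compactness step of the ODE method [2], which we prove. We also keep the observation of [1] that endless switching would visit a feasible configuration infinitely often. We know of no other proof or correction of the theorem.

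Benaïm [3] and Benaïm and Faure [4] study almost-sure convergence of cooperative stochastic approximation. For stepsize $1/t$ and nondegenerate noise, [4] uses invariant hypersurfaces to show that the limit set is an ordered arc of equilibria. The hypotheses of [1] allow the noise to vanish, so we use the randomness of the targets instead.

Several of our devices are classical. Lemma 4 is an analogue, with targets in place of initial conditions, of Hirsch's limit set dichotomy [5]. Counting exceptions along ordered lines comes from the same theory [5], [6]. Lemma 3(c) is a simple case of the sliding method [7]. Tsitsiklis [8] traps stochastic iterates between order bounds, and our argument for scalable rewards is that of Yates [9]. The counterexample follows Smale's idea of placing arbitrary dynamics on an invariant plane of a monotone system [10]. What we add is that the algorithm lands on that plane for every draw of the targets.

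### B. Notation

Inequalities, suprema, infima and upper and lower limits of vectors are coordinatewise. We write $x\ll x'$ if $x_n<x'_n$ for all $n$, and $[x,x']$ for the box between $x$ and $x'$. The all-ones vector is $\mathbf 1$, the norm is Euclidean, and $\Pi$ is the projection onto the action box.

## II. PROBLEM FORMULATION

The model is that of [1]. Player $n\in\{1,\dots,N\}$ holds a game $g_n\in\{1,\dots,K\}$ and an action $x_n\in[0,B_n]$. We call $g$ the *configuration* and put $\mathcal X=[0,B]$. At time $t$, player $n$ observes
$$y_n(t)=u_n(g(t),x(t))+M_n(t).$$
Rewards are nonnegative, and so is the QoS vector $\lambda$. For a given $\delta>0$, the target vector $\bar\lambda$ is uniform on $Q=\{\mu:\lambda\ll\mu\ll\lambda+\delta\mathbf 1\}$. An *equilibrium* is a solution of $u(g,x)=\bar\lambda$. The hypotheses of [1] are the following.

**Assumption 1.** We have $|M_n(t)|\le\widehat M$ and $\mathbb E[M(t)\mid\mathcal F_{t-1}]=0$, where $\mathcal F_t$ is generated by $x(s),g(s),M(s)$ for $s\le t$.

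**Assumption 2.**

(a) Some configuration $g^\circ$ and interior point $x^\circ$ of $\mathcal X$ satisfy $u(g^\circ,x^\circ)\ge\lambda+\delta\mathbf 1$.

(b) Almost surely, at every equilibrium, no game's Jacobian has an eigenvalue on the imaginary axis.

**Assumption 3.** The stepsizes $\eta(t)\in(0,1)$ decrease strictly, $\sum_t\eta(t)=\infty$, and $\sum_t\eta(t)^2<\infty$.

None of our positive results uses Assumption 2(b).

### A. Meta Tug-of-War Games

**Definition 1** ([1]). The rewards form a *Meta-ToW game* if each $u_n(g,\cdot)$ is nonnegative, is $C^1$ on $\mathcal X$, vanishes when $x_n=0$, and satisfies the following for $m\ne n$. If $g_m=g_n$, then $\partial u_n/\partial x_m<0$ in the interior of $\mathcal X$. Otherwise $\partial u_n/\partial x_m=0$.

Fix $L>0$ with $\partial u_n/\partial x_n\le L$ for all $n,g,x$. Integrating along a segment gives
$$x\le x'\quad\Longrightarrow\quad u(g,x')-u(g,x)\le L(x'-x).\tag{1}$$
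In particular,
$$x\le x',\quad x_n=x'_n\quad\Longrightarrow\quad u_n(g,x)\ge u_n(g,x').\tag{2}$$

The next assumption is not in [1]. It is used only in Theorem 2.

**Assumption 4.** At least one of the following holds.

(a) *Small first step.* The noise sequence is independent of $\bar\lambda$, and $\eta(0)L\le1$.

(b) *Continuous noise.* The vectors $\bar\lambda,M(0),M(1),\dots$ are independent, and each $M(t)$ has a density on $\mathbb R^N$.

(c) *Scalable rewards.* We have $u(g,cx)\ll u(g,x)$ for all $g$, all $x\gg0$ in $\mathcal X$, and all $c\in(0,1)$.

## III. APPLICATIONS

In multi-channel power control, $u_n=c_{n,n}x_n/(N_0+I_n)$, where the interference $I_n$ is linear in $x$. Multiplying $x$ by $c<1$ has the same effect as replacing $N_0$ by $N_0/c$. So Assumption 4(c) holds.

In task allocation, $u_n=(\beta_nx_n/S)\log(\alpha+S)$, where $S$ sums the weighted efforts $\beta_mx_m$ on the task of player $n$ and the weights are positive. Scaling down fixes the first factor and reduces the second, so Assumption 4(c) holds again. Here Definition 1 requires $\alpha=1$, since otherwise the reward is discontinuous at $S=0$.

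For these two models we therefore recover [1, Theorem 3] with no added restriction on noise or stepsizes. In the sensor model of [1], the noise depends on the actions, and we offer only Theorems 1 and 3.

## IV. THE META TUG-OF-PEACE ALGORITHM

**Algorithm** ([1, Algorithm 3]). Fix $\rho,\varphi\in(0,1)$. Draw $\bar\lambda$, draw $g(0)$ uniformly, and set $x(0)=0$. At each time $t$:

1. Set $x(t+1)=\Pi\big(x(t)+\eta(t)(\bar\lambda-y(t))\big)$.
2. If $x(t+1)\ll B$, keep the configuration.
3. Otherwise a *switch* occurs, and $x(t+1)$ is reset to $0$. Each player independently leaves its game, with probability $\rho$ if someone in that game reached their upper limit and with probability $\varphi$ otherwise. A leaving player picks another game uniformly.

For $K=1$ nobody moves, and this is [1, Algorithm 1].

**Theorem 1.** *Under Assumptions 1, 2(a) and 3, the following hold with probability 1.*

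*(a) Only finitely many switches occur, so $g(t)$ eventually equals some $\hat g$.*

*(b) The targets are met on average:*
$$\frac{\sum_{k<t}\eta(k)\,u(g(k),x(k))}{\sum_{k<t}\eta(k)}\longrightarrow\bar\lambda .$$
*In particular, if $x(t)$ converges, its limit is an equilibrium.*

**Theorem 2** (corrected form of [1, Theorem 3]). *Under Assumptions 1, 2(a), 3 and 4, with probability 1 there are finitely many switches and $(g(t),x(t))$ converges to a pair $(\hat g,\hat x)$ with $u(\hat g,\hat x)=\bar\lambda\ge\lambda$.*

**Theorem 3.** *Fix the game, $\lambda$, $\delta$, $\widehat M$ and $\varepsilon>0$. There is $\kappa>0$ with the following property. If Assumptions 1, 2(a) and 3 hold and $\sum_t\eta(t)^2\le\kappa$, then with probability at least $1-\varepsilon$ the actions converge to the coordinatewise smallest equilibrium of $\hat g$.*

**Theorem 4.** *For every $K\ge1$ there is a three-player Meta-ToW game, with $\lambda$ and $\delta$ satisfying both parts of Assumption 2, for which the following holds. Let $E$ be the event that $x(t)$ does not converge and that, infinitely often, some reward is more than $0.08$ below its QoS level.*

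*(a) With no noise and $\eta(t)=1/(t+2)$, we have $\mathbb P(E)\ge K^{-2}$.*

*(b) For any stepsizes satisfying Assumption 3, some noise satisfying Assumption 1 gives $\mathbb P(E)>0$. The bound $\widehat M$ does not depend on the stepsizes.*

Thus neither half of Assumption 4(a) can be dropped, and Theorem 3 cannot hold with $\varepsilon=0$.

## V. CONVERGENCE ANALYSIS

The partial sums of $\sum_t\eta(t)M(t)$ form an $L^2$-bounded martingale, so the series converges almost surely. Let $C$ bound $\|\mu-u(g,x)\|$ over all $g$, $x\in\mathcal X$ and $\mu\in Q$. Whenever the series converges,
$$\omega(s):=C\eta(s)+\sup_{s\le r\le t}\Big\|\sum_{k=r}^{t}\eta(k)M(k)\Big\|$$
decreases to $0$.

### A. Analysis of a Single Configuration

This subsection is deterministic. Fix a noise sequence for which the series converges. Fix also a configuration, and omit it from the notation. A *run with target $\mu\in Q$* is a sequence in $\mathcal X$ that, from some starting time on, obeys
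$$x(t+1)=\Pi\big(x(t)+\eta(t)(\mu-u(x(t))-M(t))\big).\tag{3}$$
Runs are never reset. A run is *quiet* if $x(t)\ll B$ at all times.

**Lemma 1** (barrier). *Let $z\in\mathcal X$ and $\epsilon>0$ be such that $u\gg\mu$ on $\mathcal X\cap[z,z+2\epsilon\mathbf 1]$. Suppose a run with target $\mu$ has $x(s)\le z+\epsilon\mathbf 1$ at a time $s$ with $\omega(s)\le\epsilon$. Then $x(t)\le z+2\epsilon\mathbf 1$ for all $t\ge s$.*

If $u(z)\gg\mu$, then by continuity the first hypothesis holds for all small $\epsilon$.

*Proof.* Suppose not. Let $t>s$ be the first time that $x_n(t)>z_n+2\epsilon$ for some $n$. Let $r\in[s,t)$ be the last time that $x_n(r)\le z_n+\epsilon$.

For $r<k<t$, the point $\max(x(k),z)$ lies in $\mathcal X\cap[z,z+2\epsilon\mathbf 1]$ and has the same $n$th coordinate as $x(k)$. So $u_n(x(k))>\mu_n$ by (2). Also $x_n(k)>0$ for $r<k\le t$, so the projection did not raise these values. Summing (3) gives
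$$\epsilon<x_n(t)-x_n(r)\le C\eta(r)-\sum_{k=r}^{t-1}\eta(k)M_n(k)\le\omega(s)\le\epsilon,$$
a contradiction. ∎

Lemma 1 is all that (F) requires. For (C), we describe limit points by curves. For $\mu\in\mathbb R^N$, a *$\mu$-orbit* is a $C^1$ curve $p:\mathbb R\to\mathcal X$ with $\dot p=\mu-u(p)$. Put $\tau_t=\sum_{k<t}\eta(k)$. Given a run, let $X(\tau)=x(t)$ for $\tau\in[\tau_t,\tau_{t+1})$.

**Lemma 2.** *Consider a quiet run with target $\mu$.*

*(a) The projection in (3) is eventually inactive.*

*(b) Every sequence $t_j\to\infty$ has a subsequence along which $X(\tau_{t_j}+\cdot)$ converges locally uniformly to a $\mu$-orbit $p$. In particular, $x(t_j)\to p(0)$ along it.*

*Proof.* (a) Fix $n$ and put $c=\mu_n/(2L)>0$. Since $u_n$ vanishes at $x_n=0$, (1) gives $u_n(x)\le Lx_n$. So $\mu_n-u_n(x)\ge\mu_n/2$ whenever $x_n\le c$.

In a quiet run the projection never lowers a coordinate. If $x_n(t)\le c$ for all large $t$, summing (3) would therefore give $x_n(t)\to\infty$. Hence some $s$ has $x_n(s)>c>\omega(s)$. Given $t\ge s$, let $r\in[s,t]$ be the last time that $x_n(r)>c$. Summing (3) from $r$ gives $x_n(t)\ge c-\omega(s)>0$. Thus the run is eventually in the interior of $\mathcal X$.

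(b) By (a), for large $s$ and $\tau_s\le\tau\le\tau'$,
$$\Big\|X(\tau')-X(\tau)-\int_\tau^{\tau'}\big(\mu-u(X(\zeta))\big)\,d\zeta\Big\|\le2\omega(s).$$
On each bounded interval, the shifted functions are thus within $o(1)$ of uniformly bounded $C$-Lipschitz functions. The Arzelà–Ascoli theorem and a diagonal argument give a locally uniform subsequential limit. By the display, this limit solves the ODE in integral form. ∎

**Lemma 3.** *Let $p$ be a $\mu$-orbit and $q$ a $\mu'$-orbit.*

*(a) If $p\le q$ on $\mathbb R$, then $q-p\ge(\mu'-\mu)/L$ on $\mathbb R$.*

*(b) We have $u(\sup p)\le\mu\le u(\inf p)$.*

*(c) If $p\le q$ on $\mathbb R$ and $\mu\ll\mu'$, then $\sup p\le\inf q$.*

*Proof.* (a) Put $d=q-p-(\mu'-\mu)/L$. By (1), $\dot d\ge-Ld$, so $e^{L\tau}d(\tau)$ is nondecreasing. It tends to $0$ as $\tau\to-\infty$, because $d$ is bounded. Hence $d\ge0$.

(b) The constant curve $b=\inf p$ is a $u(b)$-orbit below $p$. By (a), $p-b\ge(\mu-u(b))/L$. Taking infima gives $\mu\le u(b)$. The same argument applies to the constant curve $\sup p$ above $p$.

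(c) By (a), the gap $q-p$ has a positive lower bound. Since $q$ is Lipschitz, there is $\theta>0$ such that $p\le q(\cdot+a)$ whenever $|a|\le\theta$. This $\theta$ depends only on $u,L,\mu,\mu'$. Each shift of $q$ is again a $\mu'$-orbit, so the step can be repeated. Therefore $p\le q(\cdot+a)$ for every real $a$. ∎

**Lemma 4** (separation). *Let $x$ and $x'$ be quiet runs with targets $\mu\ll\mu'$, and suppose $x(t)\le x'(t)$ for all $t$. Then $\limsup_t x(t)\le\liminf_t x'(t)$.*

*Proof.* Take any limit point of $x'$, reached along times $t_j$. After passing to a subsequence, Lemma 2 gives a $\mu$-orbit $p$ and a $\mu'$-orbit $q\ge p$ with $x(t_j)\to p(0)$ and $x'(t_j)\to q(0)$.

Put $b=\inf q$. By Lemma 3, $p(0)\le b$ and $u(b)\ge\mu'\gg\mu$. For every small $\epsilon$, Lemma 1 therefore applies to $x$ with $z=b$ and $s=t_j$, once $j$ is large. Hence $\limsup_t x(t)\le b\le q(0)$. The limit point $q(0)$ was arbitrary. ∎

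Call a run *bad* if it is quiet and does not converge.

**Lemma 5.** *Fix $v\in\mathcal X$ and a time $s$ with $\eta(s)L\le1$. The targets $\mu\in Q$ for which the run from $x(s)=v$ is bad form a Lebesgue null set.*

*Proof.* By (1), the right side of (3) is nondecreasing in $x(t)$ and $\mu$ for $t\ge s$. So ordered targets give ordered runs. To each bad target, attach the nonempty open interval
$$\Big(\sum_n\liminf_t x_n(t),\ \sum_n\limsup_t x_n(t)\Big).$$
By Lemma 4, distinct bad targets on a line parallel to $\mathbf 1$ have disjoint intervals. Each such line thus contains countably many bad targets. Every iterate is continuous in $(v,\mu,M)$, so badness is a Borel property of these data. Fubini's theorem finishes the proof. ∎

### B. Analysis of the Meta-ToP Algorithm

**Proof of Theorem 1.** (a) Since $u(g^\circ,x^\circ)\gg\bar\lambda$, we can choose $\epsilon$ as in Lemma 1 for $z=x^\circ$, with $x^\circ+2\epsilon\mathbf 1\ll B$. Almost surely $\omega(s)\le\epsilon$ for all large $s$. By Lemma 1, a restart in $g^\circ$ at such a time is never followed by another switch.

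Given the past, each switch leads to $g^\circ$ with probability at least some constant $\pi>0$. For fixed $j$, the probability that switches $j+1,\dots,j+k$ all occur and all miss $g^\circ$ is at most $(1-\pi)^k$. So, outside a null event, infinitely many switches would include arbitrarily late restarts in $g^\circ$. This contradicts the previous paragraph.

(b) After the last switch, or from time $0$ if there is none, the actions form a quiet run. By Lemma 2(a), for large $s$ and all $t>s$,
$$\sum_{k=s}^{t-1}\eta(k)\big(\bar\lambda-u(\hat g,x(k))\big)=x(t)-x(s)+\sum_{k=s}^{t-1}\eta(k)M(k).$$
The right side is bounded in $t$. Divide by $\tau_t\to\infty$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to show that the final run converges. Let $x^{r,g}$ be the run in configuration $g$ that starts from $0$ at time $r$, with target $\bar\lambda$ and noise $M$. The final run is quiet and is one of these countably many runs.

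*Under Assumption 4(a).* Condition on the noise. The target remains uniform, so by Lemma 5 each $x^{r,g}$ is bad with probability $0$.

*Under Assumption 4(b).* Fix $r$, $g$ and $s>r$ with $\eta(s)L\le1$. Let $V_s$ be the value of $x^{r,g}(s)$ before projection. It equals $-\eta(s-1)M(s-1)$ plus a function of $\bar\lambda$ and earlier noise. So $(V_s,\bar\lambda)$ has a joint density and is independent of $(M(t))_{t\ge s}$.

By Lemma 5 and Fubini's theorem, the event that $V_s\in\mathcal X$ and the run from $V_s$ at time $s$ is bad has probability $0$. If $x^{r,g}$ is bad, then this event occurs for all large $s$, by Lemma 2(a). Hence $x^{r,g}$ is bad with probability $0$.

*Under Assumption 4(c).* By Lemma 2, any two limit points of the final run can be written $p(0)$ and $q(0)$ for $\bar\lambda$-orbits $p$ and $q$. Put $a=\sup p$ and $b=\inf q$. By Lemma 3(b), the rewards at $\inf p$ and $\inf q$ are positive, so $a,b\gg0$. The same lemma gives $u(a)\le\bar\lambda\le u(b)$.

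Let $c=\min_n b_n/a_n$, attained at $n$. If $c<1$, then scalability and (2) give
$$u_n(a)>u_n(ca)\ge u_n(b),$$
a contradiction. So $p(0)\le a\le b\le q(0)$. By symmetry, the two limit points coincide. ∎

This completes the proof of the corrected main theorem. The remaining two theorems also use Sard's theorem: the critical values of a $C^1$ map from a box in $\mathbb R^N$ to $\mathbb R^N$ form a null set.

**Proof of Theorem 3.** For almost every $\mu\in Q$ and every $g$, all solutions of $u(g,x)=\mu$ are interior and have invertible Jacobian. This follows from Sard's theorem and the fact that the boundary of $\mathcal X$ has null image. Fix such a $\mu$, and fix $g$ for which $F=\{x\in\mathcal X:u(x)\ge\mu\}$ is nonempty. By Lemmas 2 and 3(b), only such configurations have quiet runs.

The set $F$ is compact and, by (2), closed under coordinatewise minima. So it has a least element $x_*$. We have $u(x_*)=\mu$, since a coordinate with surplus reward could be lowered within $F$.

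Put $v=Du(x_*)^{-1}\mathbf 1$ and $z(\theta)=x_*+\theta v$. For some $\theta_0>0$, we have $z(\theta)\in\mathcal X$ and $u(z(\theta))\gg\mu$ whenever $0<\theta\le2\theta_0$. Minimality of $x_*$ gives $v\ge0$, and then (1) gives $v\gg0$. Choose $\epsilon$ as in Lemma 1 for $z(\theta_0)$, with $2\epsilon\mathbf 1\le\theta_0v$.

Suppose $\omega(0)\le\epsilon$. By Lemma 1, every run started from $0$ stays below $z(2\theta_0)$. Let $p$ be a limit orbit of such a run that is quiet. Lemma 3(b) gives $\inf p\in F$, so $p\ge x_*$. Let $\theta\in[0,2\theta_0]$ be least with $\sup p\le z(\theta)$. If $\theta>0$, equality holds in some coordinate $n$, and Lemma 3(b) and (2) give
$$\mu_n\ge u_n(\sup p)\ge u_n(z(\theta))>\mu_n.$$
So $\theta=0$ and $p\equiv x_*$. The run therefore converges to $x_*$.

Take $\theta_0$, and then $\epsilon$, to be the largest admissible reciprocal of an integer, so that both are measurable in $\mu$. Let $\epsilon(\mu)>0$ be the minimum over the configurations considered. Doob's inequality gives $\mathbb E\,\omega(0)^2\le C'\kappa$, where $C'=2C^2+32N\widehat M^2$. For any $c>0$, the probability of failure is at most
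$$\mathbb P\big(\omega(0)>\epsilon(\bar\lambda)\big)\le\mathbb P\big(\epsilon(\bar\lambda)<c\big)+C'\kappa/c^2 .$$
Choose $c$ small, and then $\kappa$ small. ∎

## VI. A COUNTEREXAMPLE

This section proves Theorem 4. We first take $K=1$.

### A. The Game

Let $N=3$, $B_n=520$, $\lambda_n=1000$ and $\delta=0.1$. Write
$$z=x-510\cdot\mathbf 1=\sigma\mathbf 1+w,\qquad w\perp\mathbf 1,$$
so that $\sigma$ is the mean of the coordinates of $z$. Fix three $C^1$ functions:

- $\psi(r)=1-\max(1-r,0)^2$.
- $\chi:\mathbb R^3\to[0,1]$, with $\chi=1$ for $\|z\|\le1$, $\chi=0$ for $\|z\|\ge3$, and $\|\nabla\chi\|\le1$.
- $f:\mathbb R\to[-300,\infty)$, with $f(r)=r$ on $[-5,5]$ and $f(r)=-240+26.3(r+10)$ on $[-10,-9]$.

With indices modulo 3, define
$$u_n(x)=\psi(x_n)\big[1000+f(z_n)-21\sigma+\chi(z)(z_{n+1}-z_n)\big].\tag{4}$$
On the support of $\chi$ we have $|z_{n+1}-z_n|\le3\sqrt2<5$. So the bracket is at least $1000-300-210-5>0$. Its derivative in $x_m$, for $m\ne n$, is at most $-7+1+5<0$. Since $\psi(0)=0$ and $\psi>0$ on $(0,\infty)$, Definition 1 holds.

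Let $R$ be the cyclic shift, $(Rz)_n=z_{n+1}$. It rotates the plane $\mathbf 1^\perp$ by $120^\circ$. On the cube $Z=\{z\in[-5,5]^3\}$, (4) becomes
$$u=(1000-20\sigma)\mathbf 1+Aw,\qquad A=(1-\chi(z))I+\chi(z)R.\tag{5}$$
Since $\|Aw\|^2=(1-3\chi(1-\chi))\|w\|^2$, we have
$$\tfrac12\|w\|\le\|Aw\|\le\|w\|.\tag{6}$$
Write $\bar\lambda=(1000+\gamma)\mathbf 1+h$ with $h\perp\mathbf 1$. Almost surely $0<\gamma<0.1$ and $0<\|h\|<0.2$.

### B. Verifying Assumption 2

At $z=-\mathbf 1$ all rewards equal $1020$, which gives part (a).

An equilibrium in $Z$ has $\sigma=-\gamma/20$ and $Aw=h$. By (6), $\|w\|<0.4$, so $\|z\|<1$. The Jacobian there is $R-7\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues are $-20$ and $e^{\pm2\pi i/3}$, and none is on the imaginary axis.

Near an equilibrium outside $Z$, the function $\chi$ vanishes. The Jacobian is then a diagonal matrix minus $7\Psi\mathbf 1^{\mathsf T}$, where $\Psi_n=\psi(x_n)>0$. Conjugation by $\operatorname{diag}(\sqrt{\Psi_n})$ makes it symmetric, so its eigenvalues are real. By Sard's theorem, almost surely no equilibrium has the eigenvalue $0$. This gives part (b).

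### C. Persistent Oscillation

Let $z^\dagger=-(\gamma/20)\mathbf 1-3.55\,h$.

**Lemma 6.** *Suppose $z(T)=z^\dagger$, $\eta(T)\le1/4$, and $M(t)=0$ for $t\ge T$. Then no further switch occurs, and the event $E$ of Theorem 4 holds.*

*Proof.* We show by induction that $\sigma(t)=-\gamma/20$ and $\|w(t)\|\le4$ for $t\ge T$. These conditions put $z(t)$ in $Z$. By (5), the unprojected update leaves $\sigma$ unchanged and gives
$$w(t+1)=w(t)+\eta(t)\big(h-Aw(t)\big).$$
If $\|w(t)\|\le3$, then $\|w(t+1)\|\le3+(0.2+3)/4<4$. Otherwise $A=I$, and $w(t+1)$ is a convex combination of $w(t)$ and $h$. So the conditions persist, and there is no projection or switch.

Put $w_*=R^{-1}h$, so that $\|w_*\|=\|h\|$ and $w(T)\ne w_*$. If $\|w(t)\|\le0.9$, then $\|z(t)\|<1$ and $A=R$, so
$$\|w(t+1)-w_*\|^2=\big(1+\eta(t)+\eta(t)^2\big)\|w(t)-w_*\|^2.\tag{7}$$
If $\|w(t)\|>0.9$, then $\|w(t+1)\|\ge\frac34(0.9)-\frac14(0.2)>\|w_*\|$. Hence $w(t)$ never equals $w_*$. Since $w(t)$ is bounded and $\sum_t\eta(t)=\infty$, (7) cannot hold for all large $t$. So $\|w(t)\|>0.9$ infinitely often.

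At those times $\|Aw(t)\|>0.45$, by (6). A vector in $\mathbb R^3$ with zero sum and norm $r$ has a coordinate at most $-r/\sqrt6$. By (5), some reward is then below
$$1000+0.1-0.45/\sqrt6<1000-0.08 .$$
Finally, any limit of $x(t)$ would have reward $\bar\lambda\ge\lambda$, because $\sum_t\eta(t)=\infty$. So $x(t)$ does not converge. ∎

**Proof of Theorem 4.** (a) The first step gives $x(1)=\bar\lambda/2$, so
$$z(1)=(-10+\gamma/2)\mathbf 1+h/2\in[-10,-9]^3 .$$
By (4), $u(x(1))=(970+2.65\gamma)\mathbf 1+13.15\,h$. Therefore
$$z(2)=z(1)+\tfrac13\big[(30-1.65\gamma)\mathbf 1-12.15\,h\big]=z^\dagger .$$
Lemma 6 applies with $T=2$, so $\mathbb P(E)=1$.

(b) Choose $T$ with $\tau_T\ge1$ and $\eta(T)\le1/4$. Put $x^\dagger=510\cdot\mathbf 1+z^\dagger$. Let $\xi_0,\dots,\xi_{T-1}$ be fair signs, independent of one another and of the algorithm's random choices. Define
$$M(t)=\xi_t\Big[\bar\lambda-u\Big(\frac{\tau_t}{\tau_T}x^\dagger\Big)-\frac{x^\dagger}{\tau_T}\Big]\quad\text{for }t<T,$$
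and $M(t)=0$ afterwards. This is a martingale difference sequence bounded by $C+\|B\|$. With probability $2^{-T}$ all signs are positive. In that case $x(t)=(\tau_t/\tau_T)x^\dagger$ for $t\le T$, by induction, and Lemma 6 applies.

For $K\ge2$, use (4) whenever all three players share a game. In every other configuration, let
$$u_n(g,x)=\frac{x_n}{1+\sum_{m\ne n:\,g_m=g_n}x_m}.$$
These rewards satisfy Definition 1 and are at most $520$. They create no equilibria, so Assumption 2 still holds. With probability $K^{-2}$ the players start in the same game, and the arguments above apply unchanged. ∎

The trajectory in part (a) never reaches the upper boundary. It therefore also refutes the almost-sure convergence claims in [1, Theorems 1(a) and 2].

## VII. CONCLUSIONS

The finite-switching half of [1, Theorem 3] follows from one barrier estimate and needs no eigenvalue assumption. The convergence half is false as printed, because large early steps or target-dependent noise can place the iterates on a plane where they oscillate forever. Any one of the conditions in Assumption 4 restores it, with a proof built on the order inequality (1).

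We have not addressed convergence rates. It would also be useful to have an equally short proof of almost-sure convergence for nondegenerate noise that depends on the actions, which is the setting of [4].
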